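# Shift-coupling without splicing: sharp exponents for Markov chains whose paths intersect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_k\}$ and $\{X'_k\}$ be two copies of a Markov chain whose paths have a point in common by time $\tau$, and put $\delta_n=\mathbf E\min(\tau,n)/n$. Roberts and Rosenthal showed that if the paths can be spliced at that point without changing their laws, then the two laws averaged over $n$ steps are within $\delta_n$ in total variation. We determine how far this bound extends without the splicing hypothesis. If $\{X'_k\}$ is stationary, the distance is $O(\delta_n^{1/3})$ for every joint law, $O(\delta_n^{1/2}\log(4/\delta_n))$ for faithful joint laws, and $O(\delta_n)$ for independent copies. Without stationarity it is $O(\delta_n^{1/2})$ for independent copies, and for faithful copies it need not be small. The constants are universal. Finite birth-and-death chains show that every exponent is best possible, and three states suffice for the exponent $1/3$.

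**Keywords.** shift-coupling, intersection time, faithful coupling, ergodic average, lower bound.

## 1. INTRODUCTION.

A shift-coupling makes two Markov chains agree forever after a random shift of time (Aldous and Thorisson, 1993; Thorisson, 1994). Roberts and Rosenthal (1997) used this idea to bound the bias of ergodic averages. Their Corollary 2 starts from two copies of a chain and random times with $X_T=X'_{T'}$. Writing $\tau=\max(T,T')$ and

$$d_n=\Big\|\frac1n\sum_{k=1}^n\mathbf P(X_k\in\cdot)-\frac1n\sum_{k=1}^n\mathbf P(X'_k\in\cdot)\Big\|,\qquad \delta_n=\frac1n\,\mathbf E(\tau\wedge n),$$

it concludes that $d_n\le\delta_n$. The proof splices the past of one path to the future of the other, and the result must again be a copy of the chain. This is ensured by their condition $(*)$, together with the implicit requirement that $T$ does not anticipate the future of $\{X_k\}$.

The hypothesis generally excludes the best candidate for $\tau$, the first time at which the paths intersect. It does so even for independent chains, since whether $X_i=X'_j$ with $j<i$ is the first intersection depends on $X'_{j+1},\dots,X'_{i-1}$. We ask what an intersection alone implies about $d_n$.

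Two lines of earlier work are close to this question. The first concerns chains which meet at the *same* time. Rosenthal (1997) showed that splicing can fail, but is valid for faithful couplings. Häggström (2001) found copies which meet almost surely while their laws stay apart, and Hirscher and Martinsson (2018) proved that the supremum of the limiting distance is $1/2$. These counterexamples use two fixed starting points, and do not say what happens when one copy is stationary.

The second concerns independent copies. For finite lazy chains, Peres, Sauerwald, Sousi and Stauffer (2017) bounded the Cesàro mixing time by a constant times the mean intersection time from the *worst* starting point. Their proof repeats independent trials, and so needs the maximum over starting points.

We prove that, on a general state space and for any law of $X_0$, the distance $d_n$ is at most a universal constant times the following quantity.

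| Joint law | $\{X'_k\}$ stationary | $\{X'_k\}$ arbitrary |
|---|---|---|
| independent | $\delta_n$ | $\delta_n^{1/2}$ |
| faithful | $\delta_n^{1/2}\log_2(4/\delta_n)$ | $1$ |
| arbitrary | $\delta_n^{1/3}$ | $1$ |

We also give examples showing that five entries are sharp up to a constant, and the sixth up to its logarithm. Thus the bound of Roberts and Rosenthal survives, with a larger constant, in exactly one of the six cases. In that case it extends the Cesàro bound of Peres et al. to each starting distribution separately. For an arbitrary coupling with a stationary copy, a finite mean intersection time gives the rate $n^{-1/3}$, and in general nothing better.

Section 2 sets up the test functions. Section 3 treats independent chains, and Section 4 treats dependent ones. The lower bounds are in Section 5.

## 2. NEARLY HARMONIC FUNCTIONS.

Let $P$ be a transition kernel on a standard Borel space $\mathcal X$. Let $X=\{X_k\}$ and $X'=\{X'_k\}$ be defined on one probability space, each being marginally a Markov chain with kernel $P$, with initial laws $\nu$ and $\nu'$. Let $T,T'$ be *any* random variables in $\{0,1,\dots,\infty\}$ such that $X_T=X'_{T'}$ whenever both are finite. Define $\tau,d_n,\delta_n$ as above, with $\|\mu\|=\sup_A|\mu(A)|$. If $\delta_n=0$ then $\nu=\nu'$ and $d_n=0$, so we assume $\delta_n>0$.

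We call the pair *faithful* if both chains are adapted to a filtration $\{\mathcal F_k\}$ with

$$\mathbf P(X_{k+1}\in\cdot\mid\mathcal F_k)=P(X_k,\cdot),\qquad \mathbf P(X'_{k+1}\in\cdot\mid\mathcal F_k)=P(X'_k,\cdot).$$

Independent pairs are faithful. Throughout, $\pi$ denotes a stationary distribution, $\mathbf P_\mu$ and $\mathbf E_\mu$ refer to a single chain started from $\mu$, and $\sigma_B$ is the first time $k\ge0$ at which that chain is in $B$. All sets and functions are measurable.

Let $\mathcal H_n$ be the class of functions $h:\mathcal X\to[0,1]$ with $|Ph-h|\le1/n$. It is closed under $h\mapsto1-h$, and contains $\frac1n\sum_{k=1}^nP^k(\cdot,A)$ for every $A$. Hence

$$d_n\le\sup_{h\in\mathcal H_n}\big(\nu(h)-\nu'(h)\big).\tag{1}$$

From here to the end of Section 4 we fix $n\geq1$ and $h\in\mathcal H_n$. The process

$$M_k=h(X_k)-\sum_{i<k}(Ph-h)(X_i)$$

is a martingale for the filtration of $X$, and also for $\{\mathcal F_k\}$ if the pair is faithful. Define $M'$ from $X'$ in the same way. Along every path,

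$$\big|\big(h(X_l)-h(X_k)\big)-(M_l-M_k)\big|\le|l-k|/n.\tag{2}$$

The conditional variance of $M_{k+1}-M_k$ is $q(X_k)$, where $q=P(h^2)-(Ph)^2\ge0$. By stationarity,

$$\pi(q)=\pi\big(h^2-(Ph)^2\big)=\pi\big((h-Ph)(h+Ph-1)\big)\le1/n.\tag{3}$$

Thus $h$ varies slowly along a stationary path. Along a non-stationary path it may jump at once.

**Lemma 1.** *If $0\le c\le1$ and $B=\{h\le c\}$, then for every $x$,*

$$h(x)-c\le\frac{2-c}{n}\,\mathbf E_x(\sigma_B\wedge n).$$

**Proof.** By optional stopping at $\sigma_B\wedge n$ and (2),

$$h(x)\le c+(1-c)\mathbf P_x(\sigma_B>n)+\mathbf E_x(\sigma_B\wedge n)/n.$$

Now use $\mathbf P_x(\sigma_B>n)\le\mathbf E_x(\sigma_B\wedge n)/n$. ∎

## 3. BOUNDS FOR INDEPENDENT CHAINS.

Suppose that $X$ and $X'$ are independent. We begin with a level-crossing argument of the kind used by Hirscher and Martinsson (2018, Proposition 4.2).

Condition on $(X_0,X'_0)$, and suppose that $\Delta=h(X_0)-h(X'_0)>0$. Let $c$ be the midpoint of the two values. Let $\sigma$ be the hitting time of $\{h\le c\}$ by $X$, and $\sigma'$ that of $\{h\ge c\}$ by $X'$. A common point of the paths lies in one of these sets, so $\tau\ge\sigma\wedge\sigma'$. Therefore

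$$\frac{\tau\wedge n}{n}\ge\frac{\sigma\wedge n}{n}\cdot\frac{\sigma'\wedge n}{n}.$$

By independence, and Lemma 1 for $h$ and $1-h$, the conditional mean of the right side is at least $\Delta^2/\big(4(2-c)(1+c)\big)\ge\Delta^2/9$. Removing the conditioning gives $\mathbf E[(\Delta^+)^2]\le9\delta_n$. With (1), this proves

**Proposition 2.** *If $X$ and $X'$ are independent, then $d_n\le3\,\delta_n^{1/2}$.*

When $X'$ is stationary, the square root can be removed. The main step is to show that fast intersection from a single initial law $\nu$ forces the stationary chain to hit large sets quickly.

**Lemma 3.** *Suppose that $X$ and $X'$ are independent, that $\nu'=\pi$, and that $\pi(B)\ge1/2$. Then*

$$\mathbf E_\pi(\sigma_B\wedge n)\le810\,\mathbf E(\tau\wedge n),\qquad \mathbf E_\nu(\sigma_B\wedge n)\le4866\,\mathbf E(\tau\wedge n).$$

**Proof.** Put $r(u)=\mathbf P_\pi(\sigma_B>u)$ for real $u\ge0$, and fix an integer $k\ge0$. For a set $G$, let

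$$m_G=\mathbf P_\nu(\sigma_G>k),\qquad s_G=\mathbf P_\pi(\sigma_{G^c}>k).$$

If $X$ misses $G$ up to time $k$ while $X'$ stays in it, then $\tau>k$. Hence

$$m_Gs_G\le\mathbf P(\tau>k).\tag{4}$$

We first apply this to the sets

$$L=\{z:\mathbf P_z(B\text{ is visited during }[k,2k])\ge\tfrac13\},\qquad H=\{z:\mathbf P_z(\sigma_B>3k)\ge\tfrac56\}.$$

A chain which hits $L$ by time $k$ visits $B$ during $[k,3k]$ with conditional probability at least $1/3$. A chain which hits $H$ by time $k$ fails to do so with conditional probability at least $5/6$. So $\frac13(1-m_L)+\frac56(1-m_H)\le1$, that is,

$$2m_L+5m_H\ge1.$$

If the stationary chain hits $L^c$ by time $k$, then it is outside $B$ at time $2k$ with conditional probability at least $2/3$. Thus $\frac23(1-s_L)\le\frac12$, and $s_L\ge1/4$. Also $H\subseteq B^c$, so $s_H\le1/2\le2s_L$. By (4),

$$s_H\le s_H(2m_L+5m_H)\le4m_Ls_L+5m_Hs_H\le9\,\mathbf P(\tau>k).\tag{5}$$

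Next we bound $s_H$ from below. Let $\ell\ge0$ be an integer. For the stationary chain let $F=\{\sigma_B>\ell\}$, and let $S$ be the event that it stays in $H$ during $[\ell,\ell+k]$, so that $\mathbf P_\pi(S)=s_H$. The strong Markov property at the first visit to $H^c$ in this interval gives

$$r(\ell+4k)\le\mathbf P_\pi(F\cap S)+\tfrac56\mathbf P_\pi(F\setminus S)\le\tfrac16s_H+\tfrac56r(\ell).$$

Taking $k=\lfloor u\rfloor$ and $\ell=\lfloor36u\rfloor$, and using (5), we get

$$6r(40u)-5r(36u)\le9\,\mathbf P(\tau>u).$$

Integrate over $0\le u\le n$. Since $\frac6{40}-\frac5{36}=\frac1{90}$, this gives $\int_0^{36n}r(u)\,du\le810\,\mathbf E(\tau\wedge n)$, which implies the first claim.

For the second, let $G=\{z:\mathbf P_z(\sigma_B>2k)\le2r(k)\}$. The stationary chain avoids $B$ during $[k,2k]$ with probability $r(k)$. If it hits $G^c$ by time $k$, it does so with conditional probability greater than $2r(k)$. Hence $s_G\ge1/2$, and by (4),

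$$\mathbf P_\nu(\sigma_B>3k)\le m_G+2r(k)\le2\,\mathbf P(\tau>k)+2r(k).$$

Putting $k=\lfloor u\rfloor$ and integrating over $[0,n]$ gives $\mathbf E_\nu(\sigma_B\wedge3n)\le6(1+810)\,\mathbf E(\tau\wedge n)$. ∎

Now let $c$ be a median of $h$ under $\pi$. Both $\{h\le c\}$ and $\{h\ge c\}$ have stationary probability at least $1/2$. Lemmas 1 and 3 give

$$\nu(h)-c\le4866(2-c)\delta_n,\qquad c-\pi(h)\le810(1+c)\delta_n.$$

Adding these and using (1), we arrive at

**Theorem 4.** *If $X$ and $X'$ are independent and $X'$ is stationary, then $d_n\le11000\,\delta_n$.*

**Remarks.**

1. The device of confining the stationary path to a set of good states comes from Peres et al. (2017, Section 2). The comparison of $H$ with $L$, and the integration over time scales, replace their repeated trials.
2. The first intersection occurs no later than the time at which $X$ hits $X'_0$. So, up to its constant, Theorem 4 contains Corollary 3 of Roberts and Rosenthal (1997). It is also informative for chains such as their queueing example, where the worst-case mean intersection time is infinite.
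3. We have not optimised any constants. Section 5.4 shows that the one in Theorem 4 cannot be $1$.

## 4. BOUNDS FOR DEPENDENT CHAINS.

We now allow any joint law, with $X'$ stationary. The time $T$ may depend on the whole future of $X$, so optional stopping is not available at $T$. However, $X_T$ lies on a stationary path, and so is probably a state from which $h$ varies slowly. We shall stop $X$ once it has visited such a state. Doing this on all time scales together avoids a logarithmic loss.

**Theorem 5.** *Let $X'$ be stationary, and let the joint law be arbitrary. Suppose that $\alpha,m>0$ and that $\mathbf P(\tau>t)\le(m/t)^\alpha$ for all real $0<t\le n$. Then*

$$d_n\le C_\alpha\,(m/n)^{\alpha/(2\alpha+1)},$$

*where $C_\alpha$ depends only on $\alpha$, and $C_1\le200$.*

**Proof.** Put $\eta=(m/n)^{\alpha/(2\alpha+1)}$ and $\beta=2\alpha/(2\alpha+1)$. We may assume $\eta<1$. For $j\ge0$ let

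$$s_j=2^{-j},\qquad p_j=2^{\beta j}\eta,\qquad t_j=np_j^2s_j^2,\qquad k_j=\lfloor t_j\rfloor.$$

The $t_j$ decrease from $t_0<n$, and $(m/t_j)^\alpha=p_j$. Hence $\mathbf P(\tau>k_j)\le p_j$. Define

$$G_j=\Big\{z:\sum_{i<k_j}P^iq(z)\le p_js_j^2\Big\}.$$

By (3), the sum $\sum_{i<2k_j}q(X'_i)$ has mean at most $2p_j^2s_j^2$. If $X'$ hits $G_j^c$ by time $k_j$, the conditional mean of this sum exceeds $p_js_j^2$. So that event has probability at most $2p_j$. Since $X_T=X'_{T'}$, the event

$$E_j=\{\tau\le k_j,\ X_T\in G_j\}$$

satisfies $\mathbf P(E_j^c)\le3p_j$.

Let $\sigma_j$ be the minimum of $k_j$ and the hitting time of $G_j$ by $X$, and let $\rho=\max_{j\geq0}\sigma_j$. These are stopping times for the filtration of $X$ alone, and $\rho\le k_0$. By optional stopping and (2),

$$\nu(h)-\pi(h)\le\mathbf EW+\eta^2,\qquad\text{where }W=|h(X_\rho)-h(X'_0)|.\tag{6}$$

Fix $j$ with $p_j\le1$. On $E_0\cap\dots\cap E_j$ we have $\sigma_i\le T\le k_j$ for $i\le j$, while $\sigma_i\le k_i\le k_j$ for $i>j$. So on this event

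$$\sigma_j\le T\le k_j,\qquad \sigma_j\le\rho\le k_j,\qquad T'\le k_j.\tag{7}$$

Either $\sigma_j=k_j$ or $X_{\sigma_j}\in G_j$. Kolmogorov's maximal inequality, applied to each chain in its own filtration, therefore gives

$$\mathbf P\Big(\max_{\sigma_j\le k\le k_j}|M_k-M_{\sigma_j}|>s_j\Big)\le s_j^{-2}\,\mathbf E\sum_{\sigma_j\le i<k_j}q(X_i)\le p_j,$$

$$\mathbf P\Big(\max_{k\le k_j}|M'_k-M'_0|>s_j\Big)\le\frac{k_j}{ns_j^2}\le p_j.$$

Suppose that (7) holds and that both maxima are at most $s_j$. Since $k_j/n\le s_j$, (2) gives

$$W\le|h(X_\rho)-h(X_T)|+|h(X'_{T'})-h(X'_0)|\le3s_j+2s_j.$$

Consequently, with $K=2+3/(1-2^{-\beta})$,

$$\mathbf P(W>5s_j)\le2p_j+3\sum_{i\le j}p_i\le Kp_j.$$

This bound is trivial when $p_j>1$, so it holds for all $j$. Hence

$$\mathbf EW\le\sum_{j\ge1}5s_j\,\mathbf P(W>5s_j)\le\frac{5K\eta}{2^{1-\beta}-1}.$$

By (1) and (6) we may take $C_\alpha=1+5K/(2^{1-\beta}-1)$. For $\alpha=1$ this is less than $200$. ∎

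By Markov's inequality, the hypothesis always holds with $\alpha=1$ and $m=n\delta_n$. This gives

**Corollary 6.** *If $X'$ is stationary, then $d_n\le200\,\delta_n^{1/3}$ for every joint law.*

**Remarks.**

1. If $X'$ is stationary and the paths intersect almost surely, then $\delta_n\to0$, so $d_n\to0$. Thus averaged laws cannot stay apart, as they do in Häggström's example, when one copy is stationary.
2. If also $\tau$ has all moments, Theorem 5 gives $d_n=O(n^{-\gamma})$ for every $\gamma<1/2$. Section 5.2 shows that no uniform bound can pass $1/2$, even when $\tau\le1$.

For faithful pairs, the exponent $1/2$ is reached with only a first moment. We use a form of Hopf's maximal ergodic inequality, with the proof of Garsia (1965).

**Lemma 7.** *For each $a>0$ there is $U:\mathcal X\to[0,\infty]$ with $q+PU\le U+a$ and $\pi(U>0)\le1/(na)$.*

**Proof.** Put $U^{(0)}=0$ and $U^{(k+1)}=(q-a+PU^{(k)})^+$. These bounded functions increase to a limit $U$ satisfying $U=(q-a+PU)^+$. Integrating over $\{U^{(k+1)}>0\}$ gives

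$$\pi(U^{(k+1)})\le\pi(q)-a\,\pi(U^{(k+1)}>0)+\pi(U^{(k)}).$$

So $a\,\pi(U^{(k+1)}>0)\le\pi(q)\le1/n$. Let $k\to\infty$. ∎

**Theorem 8.** *If the pair is faithful and $X'$ is stationary, then*

$$d_n\le20\,\delta_n^{1/2}\log_2(4/\delta_n).$$

**Proof.** Write $\delta=\delta_n$ and $J=\lceil\log_2(1/\delta)\rceil$. Replace $(T,T')$ by a pair realising the first intersection of the paths. Then $\theta=\tau\wedge n$ is an $\{\mathcal F_k\}$-stopping time with $\mathbf E\theta\le n\delta$.

Let $U_i$ be given by Lemma 7 with $a_i=2^i/n$. For $0\le i\le J$, let $D_i$ be the event that $i$ is the least index with $U_i(X'_0)=0$. Then $\mathbf P(D_i)\le2^{1-i}$, and the probability that none of these events occurs is at most $2^{-J}\le\delta$.

Fix $i$ with $\mathbf P(D_i)>0$, and let $\tilde{\mathbf P},\tilde{\mathbf E}$ denote conditioning on $D_i$. The pair remains faithful, because $D_i\in\mathcal F_0$. Write $U=U_i$ and $\epsilon^2=a_i\tilde{\mathbf E}\theta$. We claim that

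$$\tilde{\mathbf E}\big[h(X_0)-h(X'_0)\big]\le11\sqrt{J+1}\,\epsilon+\delta+4\,\tilde{\mathbf E}\theta/n.\tag{8}$$

This is trivial if $\epsilon=0$, so suppose $\epsilon>0$. By optional stopping, the left side is at most $\tilde{\mathbf E}Z+2\tilde{\mathbf E}\theta/n$, where $Z=|h(X_\theta)-h(X'_\theta)|$.

For $Y=X$ or $X'$, the process $U(Y_k)+\sum_{l<k}q(Y_l)-a_ik$ is a supermartingale from any stopping time at which $U(Y)$ is bounded. Since $U(X'_0)=0$, it follows that

$$\tilde{\mathbf E}\,U(X'_\theta)\le\epsilon^2,\qquad \tilde{\mathbf E}(M'_\theta-M'_0)^2\le\epsilon^2.$$

By Doob's $L^2$ inequality, $O'=\max_{k\le\theta}|M'_k-M'_\theta|$ has mean at most $3\epsilon$.

For $0\le j\le J$ put $u_j=2^j\epsilon^2$. Let $\sigma_j$ be the minimum of $\theta$ and the hitting time of $\{U\le u_j\}$ by $X$. The supermartingale for $X$, started at $\sigma_j$ on $\{\sigma_j<\theta\}$, gives

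$$\tilde{\mathbf E}(M_\theta-M_{\sigma_j})^2\le u_j+\epsilon^2\le2u_j.$$

So $O_j=\max_{\sigma_j\le k\le\theta}|M_k-M_\theta|$ satisfies $\tilde{\mathbf E}O_j^2\le18u_j$.

Let $A_j$ be the event that $j$ is the least index with $U(X'_\theta)\le u_j$. Then

$$\sum_{j\le J}u_j\tilde{\mathbf P}(A_j)\le\epsilon^2+2\tilde{\mathbf E}\,U(X'_\theta)\le3\epsilon^2.$$

Outside an event of probability at most $\delta+\tilde{\mathbf E}\theta/n$, we have $\tau\le n$ and some $A_j$ with $j\le J$ occurs. There are then two cases.

- If $T=\theta$, then $X_\theta=X'_{T'}$, so $Z\le O'+\theta/n$.
- If $T'=\theta$, then $X_T=X'_\theta$. On $A_j$ this forces $\sigma_j\le T\le\theta$, so $Z\le O_j+\theta/n$.

By two applications of the Cauchy–Schwarz inequality,

$$\sum_{j\le J}\tilde{\mathbf E}[O_j;A_j]\le\sum_{j\le J}\sqrt{18u_j\tilde{\mathbf P}(A_j)}\le\sqrt{54(J+1)}\,\epsilon.$$

Since $Z\le1$ always, and $3+\sqrt{54}<11$, this proves (8).

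Finally, $\mathbf P(D_i)\,\epsilon\le\sqrt{2\,\mathbf E[\theta;D_i]/n}$, and the sum of these quantities over $i\le J$ is at most $\sqrt{2(J+1)\delta}$. Averaging (8) therefore gives

$$\nu(h)-\pi(h)\le16(J+1)\sqrt\delta+6\delta.$$

As $J+1\le\log_2(4/\delta)$ and $\delta\le1$, the result follows from (1). ∎

We have not determined the best power of the logarithm in Theorem 8.

## 5. EXAMPLES.

The examples of this section together prove the following lower bound.

**Theorem 9.** *Consider any of the six cases in the table of Section 1, and let $\gamma\in\{1,\frac12,\frac13,0\}$ be the exponent of $\delta_n$ in its entry. For every $n\geq1$ there are an irreducible aperiodic birth-and-death chain on finitely many states, and a pair $X,X'$ of the given kind, such that*

$$\delta_n\le2/n\qquad\text{and}\qquad d_n\ge n^{-\gamma}/144.$$

### 5.1. A three-state chain with exponent 1/3.

Fix $\alpha>0$ and $n$. Let $t$ be the least integer with $t\ge8$ and $t^{2\alpha+1}\ge4n$. Put $p=t^{-\alpha}/2$ and $b=4p/t$, so that $b\le1/4$ and $nbp\le1/4$. On $\{0,1,2\}$ take

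$$P=\begin{pmatrix}1-b(1-p)&b(1-p)&0\\ 1-p&0&p\\ 0&bp&1-bp\end{pmatrix},\qquad \pi=\frac{(1,b,1)}{2+b}.$$

From state $1$ the chain falls into the long-lived state $2$ with probability $p$. We arrange for $X$ to do so only when $X'$ is about to visit state $1$.

Let $X'$ be stationary. If $X'_0\ne0$, put $X=X'$ and $T=T'=0$. If $X'_0=0$, put $X_0=1$, and let $S$ be the hitting time of $1$ by $X'$. Then

$$\mathbf P(S\le t\mid X'_0=0)=1-\big(1-b(1-p)\big)^t\ge1-e^{-2p}\ge p.$$

Using an extra coin, choose an event $F\subseteq\{X'_0=0,\ S\le t\}$ with $\mathbf P(F\mid X'_0=0)=p$.

- On $F$, put $X_1=2$ and $(T,T')=(0,S)$.
- On $\{X'_0=0\}\setminus F$, put $X_1=0$ and $(T,T')=(1,0)$.

In both cases continue $X$ with fresh randomness. Then $X$ is a Markov chain with kernel $P$, whose initial law is obtained from $\pi$ by moving the mass at $0$ to $1$. Moreover $X_T=X'_{T'}$, and

$$\mathbf E\,\tau^\alpha\le1+pt^\alpha=3/2.$$

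To bound $d_n$, let $g=(0,p,1)$, so that $|Pg-g|\le bp$. For $1\le k\le n$,

$$\begin{aligned}P^kg(1)-P^kg(0)&=p\big(P^{k-1}g(2)-P^{k-1}g(0)\big)+P^{k-1}g(0)-P^kg(0)\\ &\ge p(1-2nbp)-bp\ \ge\ p/4.\end{aligned}$$

Since $0\le g\le1$ and $\pi(0)\ge4/9$, we obtain

$$d_n\ge p/9=t^{-\alpha}/18.$$

This is of order $n^{-\alpha/(2\alpha+1)}$, so the exponent in Theorem 5 is sharp for every $\alpha$. For $\alpha=1$ we have $t\le8n^{1/3}$, whence $\delta_n\le3/(2n)$ and $d_n\ge n^{-1/3}/144$.

The rate cannot be improved for a fixed chain either, at least if reducible chains are allowed. Given positive $\epsilon_n\to0$, choose increasing $n_j$, $j\ge1$, with $\epsilon_{n_j}\le2^{-j}/144$. On the disjoint union of the corresponding state spaces, run the $j$th pair with probability $2^{-j}$. Then $X'$ is stationary and $\mathbf E\tau\le3/2$, but $d_n\ge\epsilon_nn^{-1/3}$ for every $n=n_j$.

### 5.2. Two random walks driven by one coin.

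On $\{0,\dots,N\}$, let the chain move from $x$ to $\min(x+1,N)$ or $\max(x-1,0)$ according to a fair coin. Then $\pi$ is uniform. Take $X'_0\sim\pi$ and $X_0=\min(X'_0+1,N)$, and use the same coins for both chains. This pair is faithful.

If $X'_0=N$, the chains start together. Otherwise a first step up gives $X'_1=X_0$, and a first step down gives $X_1=X'_0$. Thus $\tau\le1$ and $\delta_n\le1/n$.

The law $\nu$ is obtained from $\pi$ by moving mass $1/(N+1)$ from $0$ to $N$. Take $N=\lceil4\sqrt n\rceil$. Since $\mathbf E_0X_k^2\le k$, we have $\mathbf P_0(X_k\ge N/2)\le1/4$ for $k\le n$. By symmetry $\mathbf P_N(X_k\ge N/2)\ge3/4$. Hence

$$d_n\ge\frac1{2(N+1)}\ge\frac1{12\sqrt n},$$

so the exponent in Theorem 8 is sharp.

### 5.3. Two non-stationary copies.

On $\{0,1,2,3\}$, let $0$ and $3$ be absorbing, and put

$$P(1,0)=P(2,3)=p,\qquad P(1,2)=P(2,1)=1-p.$$

Start from $X_0=2$ and $X'_0=1$. The probability $g$ of absorption at $3$ satisfies $Pg=g$ and $g(2)-g(1)=p/(2-p)$. Hence $d_n\ge p/(2-p)$ for all $n$. On the other hand, the paths intersect at time $1$ unless both first steps go outward.

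For independent copies take $p=1/(2\sqrt n)$. Then $\delta_n\le1/n+p^2\le2/n$, while $d_n\ge1/(4\sqrt n)$. So Proposition 2 is sharp.

For a faithful pair take $p=1/2$, let the two first steps go in the same direction, and run the chains independently afterwards. Then $\tau=1$, while $d_n\ge1/3$. This is an analogue of the example of Häggström (2001), except that the time shift allows the coupling to be faithful. It covers both entries with $\gamma=0$.

To make these chains irreducible, let each end state move to its neighbour with a small positive probability. The bounds on $\delta_n$ are unaffected, and for fixed $n$ the distance $d_n$ is continuous in $P$.

### 5.4. An independent stationary copy.

Let the chain on $\{0,1\}$ change state with probability $1/4$. Take $X_0=0$, and let $X'$ be independent and stationary. If the chains start apart, the paths intersect as soon as either one moves. Thus $\mathbf E\tau=\frac12\cdot\frac{16}7<2$, while

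$$d_n=\frac1n\sum_{k=1}^n2^{-k-1}\ge\frac1{4n}.$$

This completes the proof of Theorem 9.

We finish by showing that the inequality $d_n\le\delta_n$ itself can fail for an independent stationary copy. On $\{0,\dots,N\}$ with $N>20$, let the chain take fair nearest-neighbour steps from interior states. Let $P(0,1)=\epsilon$ and $P(N,N-1)=N\epsilon$, the ends being held otherwise. Take $X_0=20$ and $n=\lfloor4/\epsilon\rfloor$, and let $\tau$ be the first intersection time.

Let $\epsilon\to0$ with $N$ fixed, measuring time in units of $1/\epsilon$. Visits to the interior then take negligible time. By the gambler's ruin formula, the passage time from $0$ to $i$ becomes exponential with rate $1/i$, and that from $N$ to $0$ becomes exponential with rate $1$. Also $\pi(N)\to1/(N+1)$. Testing against the set $\{N\}$ gives

$$\liminf_{\epsilon\to0}\ \epsilon nd_n\ge\Big(\frac{20}N-\frac1{N+1}\Big)\int_0^4e^{-(1+1/N)u}\,du.$$

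In this limit, $\tau$ is negligible unless $X$ first reaches the end opposite to $X'_0$. If $X'_0=N$, the paths have then intersected by the time $X'$ reaches $0$, which has limiting mean $1$.

Suppose instead that $X'_0=0$. For $1\le i\le20$, the probability that $X$ reaches $N$ before $0$, with lowest point $i$ on the way, is at most $1/(N-20)$. The paths have then intersected by the time $X'$ reaches $i$ or $X$ reaches $0$. The minimum of these independent times has limiting mean $i/(i+1)$. By bounded convergence,

$$\limsup_{\epsilon\to0}\ \epsilon n\delta_n\le\frac1{N+1}+\frac1{N-20}\sum_{i=1}^{20}\frac i{i+1}.$$

Multiply both bounds by $N$ and let $N\to\infty$. The first tends to $19(1-e^{-4})>18.6$, and the second to $1+\sum_{i=1}^{20}i/(i+1)<18.4$. Hence $d_n>\delta_n$ for large $N$ and small $\epsilon$.
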